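# The Gaussian free field limit and the exact minimax error in partial linear single-index quantile regression with a turning index

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a partial linear single-index model that holds on an interval of quantile levels and whose index direction changes with the level at nonzero speed. The components have known Hölder smoothness $s>3$, the index covariates have a regular density on a convex body, and the conditional density of the response is positive and smooth over the relevant range. We construct a one-step estimator of the link function. Its error, multiplied by $\sqrt n$, converges as a random distribution to the Gaussian free field of the Fisher information, and the estimator is semiparametrically efficient. At an interior point it is asymptotically normal with variance $\sigma^2\log n/(2sn)$, where $\sigma$ is explicit. Over an interior rectangle of levels and index values, its maximal error standardized by $\sigma$ is
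$$n^{-1/2}\{s^{-1}\log n-\tfrac34\log\log n+O_P(1)\}.$$
In the local minimax sense, no estimator improves either term near an interior law with a smooth information matrix. The minimax error is thus determined up to an additive $O(n^{-1/2})$, and it contains Bramson's correction for maxima of log-correlated fields.

**Keywords** Single index · Partial linear · Quantile process · Gaussian free field · Semiparametric efficiency · Minimax error · Confidence band

## 1 Introduction

The partial linear single-index model (PLSIM) describes the $\tau$th conditional quantile of a response $Y$, given $W=(X,Z)\in\mathbb R^p\times\mathbb R^d$, by
$$q(\tau,w)=g(\tau,x^T\theta_\tau)+z^T\beta_\tau,\qquad |\theta_\tau|=1. \tag{1}$$
We call $g$ the link, $\theta_\tau$ the index parameter and $\beta_\tau$ the linear parameter. All three are unknown and may depend on $\tau$.

At a single level the theory is well developed. Wu et al. (2010), Kong and Xia (2012) and Ma and He (2016) treated the model without a linear part. Lv et al. (2014) estimated (1) by minimizing an average check loss. They gave normal limits with rate $n^{-1/2}$ for the parameters and $n^{-2/5}$ for a twice differentiable link. Luo et al. (to appear) constructed locally efficient estimators. In this line of work the link is handled as a univariate regression function.

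The model is usually fitted at many levels, however. In the second simulation example of Lv et al. (2014), and in their Boston housing analysis, the index direction changes with the level. Jiang and Yu (2023) constructed noncrossing single-index curves. Chao et al. (2017) and Belloni et al. (2019) gave Gaussian approximations for series quantile processes. Wang et al. (to appear) studied efficient use of several levels in the linear model. These papers do not identify the efficient limit law of the link when (1) holds on an interval, or the smallest possible width of a confidence band.

We answer both questions when $\dot\theta_\tau=d\theta_\tau/d\tau\ne0$. The score for a change of a quantile function involves the derivative of that change in $\tau$. For a change $a(\tau,u)$ of the link,
$$\frac d{d\tau}a(\tau,x^T\theta_\tau)=\partial_\tau a+(x^T\dot\theta_\tau)\,\partial_u a .$$
Since $X^T\dot\theta_\tau$ still varies when $X^T\theta_\tau$ is fixed, the Fisher information controls both partial derivatives. It is a planar Dirichlet form, and the associated Gaussian field is a free field (Sheffield 2007).

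Assuming a turning index, smoothness $s>3$ and the other regularity conditions in Appendix A, we obtain three results.

1. A one-step estimator is efficient for smooth linear functionals of the link and for $\theta_\tau,\beta_\tau$. Its link error converges at rate $n^{-1/2}$ to the free field, locally in every negative Sobolev norm.
2. At interior points it is asymptotically normal without undersmoothing, with the optimal variance constant.
3. Its standardized maximal error over an interior segment or rectangle has a two-term expansion, and both terms are minimax.

The optimality in the last two statements is proved near interior laws whose information matrix is smooth near a point of the target set.

The classical counterparts of the third result are the extreme value limit of Bickel and Rosenblatt (1973) and the exact leading constant of Korostelev (1993). Here the second term is the one discovered by Bramson (1978), which we use in the form proved by Acosta (2014). The one-step construction follows Le Cam's method. Rates that are parametric up to logarithms also occur for invariant densities of planar diffusions (Dalalyan and Reiss 2007).

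Section 2 gives the estimator and its limit laws. Section 3 treats the maximal error and the lower bounds. Conditions and proofs are in Appendices A and B.

## 2 Estimation methodology

Let $(Y_i,W_i)$, $i\le n$, be independent observations from a law satisfying (1) for $\tau\in I=[\tau_1,\tau_2]\subset(0,1)$. The dimensions are fixed. Let $\mathcal P$ be the class defined by conditions A.1–A.4. In brief, they require a regular design with $X$ in a convex body $\Omega$, components with $C^s$ norms at most $L$, a nonconstant link, a turning index and a regular conditional density. A law is *interior* if it satisfies the conditions with a constant smaller than $L$.

Write $F(\cdot|w)$ for the conditional distribution function, $V=F(Y|W)$, $f=1/\partial_\tau q$, $g'=\partial_ug$ and $\zeta=(\tau,u)$. Put
$$D_r(\theta)=\{(\tau,x^T\theta_\tau):\tau\in I,\ x\in r\Omega\},$$
and let $D$ be the interior of $D_1(\theta)$.

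A perturbation of $(g,\theta,\beta)$ is an element $\gamma=(a,b,c)$ of the Sobolev space
$$\mathbb H=H^3(I\times[-1,1])\times H^3(I)^p\times H^3(I)^d .$$
With $b^\perp=b-\theta\theta^Tb$, its first-order effect on $q$ is
$$\Delta_\gamma(\tau,w)=a(\tau,x^T\theta_\tau)+g'(\tau,x^T\theta_\tau)\,x^Tb^\perp_\tau+z^Tc_\tau .$$
Set $T_\gamma=f\Delta_\gamma$ on $I$. Extend it continuously to $[0,1]$, linearly on the two outer intervals and with value zero at $0$ and $1$. Let $S_\gamma=\partial_\tau T_\gamma$ and $\langle S,S'\rangle=\int_0^1SS'\,d\tau$. The information form is
$$\mathcal E(\gamma,\gamma')=\mathrm E\langle S_\gamma,S_{\gamma'}\rangle,\qquad \mathcal E(\gamma)=\mathcal E(\gamma,\gamma).$$
Its leading part in $a$ is $\int\nabla a^TA\nabla a\,d\zeta$, with the information matrix
$$A(\tau,u)=p_\tau(u)\,\mathrm E\{f(\tau,W)^2vv^T\mid X^T\theta_\tau=u\},\qquad v=(1,X^T\dot\theta_\tau)^T .$$
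Here $p_\tau$ is the density of $X^T\theta_\tau$. Define
$$\sigma^2(\zeta)=\frac1{2\pi\sqrt{\det A(\zeta)}} .$$

The procedure uses
$$n_0=\lceil n/\log^2n\rceil,\qquad r_n=1-\log^{-2}n,\qquad \mu=(n\log^2n)^{-1},\qquad h=n^{-1/(2s)} .$$
Fix an even $k\in C_c^\infty(\mathbb R^2)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$, and put $k_h=h^{-2}k(\cdot/h)$. Let $\mathbb P_n$ denote the average over $i>n_0$.

**Step 1.** With $\rho_\tau(t)=t\{\tau-1(t<0)\}$, minimize
$$\sum_{i\le n_0}\int_I\rho_\tau\{Y_i-q(\tau,W_i)\}\,d\tau$$
over the compact set of triples satisfying A.2 and A.3. Call the result $(\tilde g,\tilde\theta,\tilde\beta)$. A tilde marks quantities formed from this triple. In $\tilde T_\gamma$, $\tilde S_\gamma$, $\tilde{\mathcal E}$ and $\tilde A$ we also include the factor $1(x\in r_n\Omega)$.

**Step 2.** Let $\tilde V_i\in I$ solve $\tilde q(\tilde V_i,W_i)=Y_i$. If $Y_i$ is below or above the fitted range, take $\tilde V_i$ uniform on $(0,\tau_1)$ or $(\tau_2,1)$, respectively. The estimator does not depend on this randomization. Define $\hat\gamma=(\hat a,\hat b,\hat c)$ by the linear equations
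$$\mathbb P_n\langle\tilde S_{\hat\gamma},\tilde S_\gamma\rangle+\mu(\hat\gamma,\gamma)_{\mathbb H}=\mathbb P_n\tilde S_\gamma(\tilde V,W),\qquad\gamma\in\mathbb H. \tag{2}$$

**Step 3.** With $\hat b^\perp=\hat b-\tilde\theta\tilde\theta^T\hat b$, put
$$\hat g=k_h*(\tilde g-\hat a),\qquad \hat\theta=\frac{\tilde\theta-\hat b^\perp}{|\tilde\theta-\hat b^\perp|},\qquad\hat\beta=\tilde\beta-\hat c .$$

Step 2 estimates the initial error $\gamma_*=(\tilde g-g,\tilde\theta-\theta,\tilde\beta-\beta)$. To see why, extend
$$T_*=1(x\in r_n\Omega)\{F(\tilde q(\tau,w)|w)-\tau\}$$
to $[0,1]$ as before, and let $S_*=\partial_\tau T_*$. For $X\in r_n\Omega$, the conditional density of $\tilde V$ is $1+S_*$. The next lemma shows that $S_*$ is very close to $\tilde S_{\gamma_*}$.

**Lemma 1** *Under A.1–A.4 there is $\kappa>0$ such that the following hold with probability tending to one, uniformly on $\mathcal P$.*

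*(i) The norms of $\tilde g-g$ in $C^2(D_{r_n}(\tilde\theta))$ and of $\tilde\theta-\theta,\ \tilde\beta-\beta$ in $C^2(I)$ are at most $n^{-\kappa}$.*

*(ii) $|S_*|\le n^{-\kappa}$ and $\mathrm E_W\int_0^1(S_*-\tilde S_{\gamma_*})^2d\tau\le n^{-1-\kappa}$.*

The proof is in Appendix B.

Consider functionals
$$\Psi(\gamma)=\int\psi a\,d\zeta+\sum_l\{e_l^Tb^\perp_{t_l}+\bar e_l^{\,T}c_{t_l}\}, \tag{3}$$
where $\psi\in C_c^\infty(D)$, the sum is finite, $t_l\in I$, and $e_l,\bar e_l$ are fixed vectors.

**Theorem 1** *Suppose A.1–A.4 hold.*

*(i) For each $\Psi$ in (3), the $L^2$ closure of $\{S_\gamma\}$ contains a unique $\varphi_\Psi$ with $\mathrm E\langle\varphi_\Psi,S_\gamma\rangle=\Psi(\gamma)$ for all $\gamma$. Moreover,*
$$\sqrt n\,\Psi(\hat g-g,\hat\theta-\theta,\hat\beta-\beta)=-\frac1{\sqrt n}\sum_{i=1}^n\varphi_\Psi(V_i,W_i)+o_P(1).$$
*At interior laws, $-\varphi_\Psi$ is the efficient influence function.*

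*(ii) For every $\chi\in C_c^\infty(D)$ and $t>0$, the field $\sqrt n\,\chi(\hat g-g)$ converges in law in $H^{-t}(\mathbb R^2)$ to $\chi\mathbb G$. Here $\mathbb G$ is the centered Gaussian random distribution with*
$$\operatorname{Var}\int\psi\,\mathbb G=\sup_{\mathcal E(\gamma)\le1}\Big(\int\psi a\Big)^2 .$$

*(iii) Uniformly on compact subsets of $D$, as $t\to0$,*
$$\operatorname{Cov}\{k_t*\mathbb G(\zeta),k_t*\mathbb G(\zeta')\}=\sigma(\zeta)\sigma(\zeta')\log\frac1{t+|\zeta-\zeta'|}+O(1).$$

Thus $\mathbb G$ is the link component of the Gaussian free field of $\mathcal E$. Its variance at a point is infinite, and pointwise estimation costs a logarithm.

For uniform statements, fix $r_0<1$ and a closed axis-parallel box $K$ whose levels are interior to $I$. Its dimension $m$ may be $0$, $1$ or $2$. Let $\mathcal P_K$ consist of the laws in $\mathcal P$ with $K\subset D_{r_0}(\theta)$. Define $\hat\sigma$ from
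$$\hat A(\tau,u)=\mathbb P_n\big[1(X\in r_n\Omega)\tilde f^2\tilde v\tilde v^T\,n^{1/3}(1-n^{1/3}|X^T\tilde\theta_\tau-u|)_+\big].$$

**Theorem 2** *Under A.1–A.4, uniformly over $\mathcal P_K$ and $\zeta\in K$,*
$$\sqrt{\frac{2sn}{\log n}}\ \frac{\hat g(\zeta)-g(\zeta)}{\sigma(\zeta)}\xrightarrow{L}N(0,1).$$
*The same holds with $\hat\sigma$ in place of $\sigma$.*

**Remark 1** Turning is essential. If A.3 is dropped, the class contains location models with a constant index and normal errors. The pointwise rate is then no faster than $n^{-s/(2s+1)}$ (Stone 1980).

## 3 Maximal error and minimax optimality

For $m\in\{1,2\}$ and any estimator $\check g$, put
$$\mathcal L_n(\check g)=\sqrt n\sup_{K}\frac{|\check g-g|}{\sigma},\qquad M_n=\frac{\sqrt{2m}}{2s}\log n-\frac3{2\sqrt{2m}}\log\log n .$$
The case $m=1$ includes the link curve at one level. The case $m=2$ treats a range of levels simultaneously.

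**Theorem 3** *Under A.1–A.4, for $m\in\{1,2\}$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_K}P\{|\mathcal L_n(\hat g)-M_n|>C\}=0 .$$
*The same holds with $\hat\sigma$ in place of $\sigma$.*

**Theorem 4** *Let $P_0\in\mathcal P_K$ be interior, and suppose its matrix $A$ is $C^\infty$ near some $\zeta_0\in K$. Fix $\delta>0$. Let $\mathcal N$ consist of the laws in $\mathcal P_K$ obtained by adding $a(\tau,x^T\theta_\tau)$ to the quantile function of $P_0$, where $a\in C_c^\infty(D)$ and $\|a\|_{C^s}\le\delta$.*

*(i) If $m\in\{1,2\}$, then*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{\check g}\sup_{P\in\mathcal N}P\{\mathcal L_n(\check g)>M_n-C\}=1 .$$

*(ii) For every $x>0$,*
$$\liminf_{n\to\infty}\inf_{\check g}\sup_{P\in\mathcal N}P\Big\{\sqrt{\frac{2sn}{\log n}}\,\frac{|\check g-g|(\zeta_0)}{\sigma(\zeta_0)}>x\Big\}\ge P\{|N(0,1)|>x\}.$$

The lower bounds hold even when $\theta$, $\beta$ and the design law are known.

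**Remark 2** Let $t_n\to\infty$ arbitrarily slowly. By Theorem 3, the band $\hat g\pm\hat\sigma(M_n+t_n)/\sqrt n$ covers $g$ on $K$ with probability tending to one, uniformly on $\mathcal P_K$. By Theorem 4, every band of half-width $\sigma(M_n-t_n)/\sqrt n$ has worst-case coverage on $\mathcal N$ tending to zero. The Hölder radius $L$ enters neither term of $M_n$, whereas in ordinary regression it enters the leading constant.

**Remark 3** The hypotheses are met by the following example. Let $X$ be uniform on the unit ball, $Z$ a random sign and $V$ uniform on $(0,1)$, all independent. Put
$$\theta_\tau=(\cos\tau,\sin\tau,0,\dots,0)^T,\qquad Y=3V+\sin(X^T\theta_V)+VZ .$$
This law is interior for large $L$, and $A$ is smooth on $D$.

**Remark 4** The estimator uses the constants and sets in A.1–A.4, including $s$. We do not treat adaptation or $s\le3$. Step 1 is nonconvex, and no claim is made about its computational cost.

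## Appendix A

Fix $s>3$, $L>1$, $\varrho>0$, a compact set $\mathcal Z\subset\mathbb R^d$, and a convex body $\Omega$ with $B(0,2\varrho)\subset\Omega\subset B(0,1)$. Fix also a closed interval $I'\subset(0,1)$ containing $I$ in its interior. The class $C^s$ requires derivatives of order $\lceil s\rceil-1$ to be Hölder with exponent $s-\lceil s\rceil+1$.

- **A.1** $W$ has a density on $\Omega\times\mathcal Z$ with respect to the product of Lebesgue measure and some probability measure. This density is at most $L$ and is $L$-Lipschitz in $x$. The density of $X$ on $\Omega$ and the eigenvalues of $\operatorname{Var}(Z|X)$ are at least $1/L$.
- **A.2** The $C^s$ norms of $g$ on $I\times[-1,1]$ and of $\theta,\beta$ on $I$ are at most $L$, and $|\theta_\tau|=1$. For $\tau\in I$ and $w\in\Omega\times\mathcal Z$, each of $\theta_{\tau,1}$, $\partial_\tau q(\tau,w)$ and $\max_{|u|\le\varrho}|g'(\tau,u)|$ is at least $1/L$.
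- **A.3** $|\dot\theta_\tau|\ge1/L$ on $I$.
- **A.4** $F(\cdot|w)$ is continuous. On $I'$ its quantile function has three continuous derivatives bounded by $L$, and the first is at least $1/L$.

No moments of $Y$ are required. Below, $\lesssim$ hides constants that are uniform over the class considered, and $\kappa>0$ may decrease from line to line. Until the proof of Theorem 4, we condition on an initial sample for which Lemma 1 holds.

We use three elementary facts.

- If $r<r'\le1$ and $(\tau,u)\in D_r(\theta)$, the slice $\{x\in r'\Omega:x^T\theta_\tau=u\}$ contains a $(p-1)$-dimensional disc of radius $2\varrho(r'-r)$. This follows from convexity.
- Integrals of Lipschitz functions over such slices are Lipschitz in the direction, in $u$ and in $r'$, when $r'-r$ is bounded below. To see this, use polar coordinates about an interior point and the Lipschitz continuity of the radial function.
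- For every $\tau$, $|g'(\tau,\cdot)|\ge1/(2L)$ on a subinterval of $[-3\varrho/2,3\varrho/2]$ of fixed length.

By the first two facts and A.3, $A$ and $\tilde A$ are Lipschitz and uniformly positive definite on interior compact sets. There, Lemma 1 gives
$$\tilde A=A+O(\log^{-2}n). \tag{4}$$

**Lemma 2** *(a) If $U_i$ are i.i.d. in a separable Hilbert space, $\|U_i\|\le B$ and $\|\mathrm EU_1\otimes U_1\|\le1$, then*
$$\mathrm E\Big\|n^{-1}\sum_iU_i\otimes U_i-\mathrm EU_1\otimes U_1\Big\|\lesssim B\sqrt{\log n/n}+B^2\log n/n .$$

*(b) Let $U_i\in\mathbb R^N$ be i.i.d. and centered, with coordinates bounded by $B\ge1$ and variances between two positive constants. The probabilities of rectangles for $n^{-1/2}\sum U_i$ and for the Gaussian vector with the same covariance differ by at most $C\{B^2\log^7(Nn)/n\}^{1/6}$.*

*(c) Let $G$ be a centered Gaussian field on $[0,1]^m$ such that*
$$|\operatorname{Cov}(G_x,G_y)+\log(t\vee|x-y|)|\le C_0,$$
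*and $\mathrm E(G_x-G_y)^2\le C_0|x-y|/t$ when $|x-y|\le t$. For small $t$ and all $\lambda\ge0$,*
$$P\Big\{\Big|\max G-\sqrt{2m}\log\tfrac1t+\tfrac3{2\sqrt{2m}}\log\log\tfrac1t\Big|>\lambda\Big\}\le Ce^{-\lambda/C},$$
*where $C$ depends only on $C_0$ and $m$.*

*Proof* Part (a) follows by integrating the dimension-free bound in Oliveira (2010, Lemma 1). Part (b) follows from Chernozhukov et al. (2017, Proposition 2.1). Part (c) is the main theorem of Acosta (2014). □

For a field on a regular grid of mesh comparable to $t$, the covariance condition alone suffices in (c). Its multilinear interpolant satisfies both conditions and has the same maximum.

Put $\mathcal B=\tilde{\mathcal E}+\mu(\cdot,\cdot)_{\mathbb H}$.

**Lemma 3** *For fixed $r\in[3/4,1)$ and large $n$,*
$$\|a\|_{H^1(D_r(\tilde\theta))}+\|b^\perp\|_{H^1(I)}+\|c\|_{H^1(I)}\le C_r\tilde{\mathcal E}(\gamma)^{1/2}. \tag{5}$$
*The same holds for the true triple and $\mathcal E$. Moreover,*
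$$\sup|\tilde S_\gamma|\le n^{1/2-\kappa}\mathcal B(\gamma)^{1/2}. \tag{6}$$

*Proof* We drop the tildes, write $b$ for $b^\perp$, and call a function *controlled* if its $L^2$ norm is $\lesssim\mathcal E(\gamma)^{1/2}$.

The norm $\langle S_\gamma,S_\gamma\rangle^{1/2}$ is equivalent to $\|T_\gamma\|_{H^1(I)}$. Since $f$ and $1/f$ are bounded and Lipschitz, $\Delta_\gamma$ and $\partial_\tau\Delta_\gamma$ are controlled. Taking variances given $X$ shows that $c$ and $\dot c$ are controlled. Hence so are $\Delta^0=a+g'x^Tb$ and $\partial_\tau\Delta^0$, on $I\times r_n\Omega$.

On a slice, $\Delta^0$ is affine in $x$. The coefficients of an affine function on a disc of fixed radius are bounded by its $L^2$ norm. So $a$ and $g'b$ are controlled on $D_r$, and the third elementary fact shows that $b$ is controlled.

Since $\theta^T\dot b=-\dot\theta^Tb$,
$$\partial_\tau\Delta^0=\partial_\tau a+x^T\{a'\dot\theta+g'(\dot b)^\perp\}+O(|b|).$$
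The same argument controls $\partial_\tau a$ and $a'\dot\theta+g'(\dot b)^\perp$. Integrate the latter against a bump in $u$ supported where $|g'|\ge1/(2L)$, and integrate the term $a'$ by parts. This controls $(\dot b)^\perp$, hence $\dot b$ and $a'\dot\theta$. Condition A.3 now controls $a'$, which proves (5).

By Sobolev embedding, $\Delta^0$ and $c$ have $C^{3/2}$ norms $\lesssim\|\gamma\|_{\mathbb H}$. Interpolating with their $L^2$ norms bounds their $C^1$ norms by $C\mu^{-(1-\vartheta)/2}\mathcal B(\gamma)^{1/2}$, for some $\vartheta=\vartheta(p)>0$. This gives (6). □

Define
$$\eta_\gamma=\tilde S_\gamma(\tilde V,W)-\langle\tilde S_\gamma,S_*\rangle .$$
It is centered given $W$, because $\int_0^1\tilde S_\gamma\,d\tau=0$. Lemma 1(ii) gives
$$\mathrm E\eta_\gamma\eta_{\gamma'}=\tilde{\mathcal E}(\gamma,\gamma')+O(n^{-\kappa})\{\tilde{\mathcal E}(\gamma)\tilde{\mathcal E}(\gamma')\}^{1/2}. \tag{7}$$
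For a continuous linear functional $\Psi$ on $\mathbb H$, let $R$ be its representer for $\mathcal B$, and put $\|\Psi\|=\mathcal B(R)^{1/2}$.

**Lemma 4** *There are events $\mathcal A_n$, determined by the covariates and with probability tending to one, on which $\mathcal B(\hat\gamma-\gamma_*)\lesssim n$. For every $\Psi$,*
$$\mathrm E\{1_{\mathcal A_n}\Psi(\hat\gamma-\gamma_*)^2\}\lesssim\|\Psi\|^2/n,$$
$$P\{\mathcal A_n,\ |\Psi(\hat\gamma-\gamma_*)-\mathbb P_n\eta_R|>C\sqrt\mu\,\|\Psi\|\}\le2e^{-n^\kappa}.$$

*Proof* Let $\mathcal B_n$ be the form on the left of (2). Apply Lemma 2(a) in $(\mathbb H,\mathcal B)$ to the functionals $\gamma\mapsto\tilde S_\gamma(t_i,W_i)$, with auxiliary uniform variables $t_i$. Their norms are bounded by (6). Averaging over the $t_i$ by Jensen's inequality shows that $\|\mathcal B_n-\mathcal B\|\le n^{-\kappa}$ with probability tending to one.

Let $\mathcal A_n$ be this event intersected with $\{\mathbb P_n\int(S_*-\tilde S_{\gamma_*})^2\le\mu\}$. The latter has probability tending to one by Lemma 1. Equation (2) reads
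$$\mathcal B_n(\hat\gamma-\gamma_*,\gamma)=\mathbb P_n\eta_\gamma+\mathbb P_n\langle\tilde S_\gamma,S_*-\tilde S_{\gamma_*}\rangle-\mu(\gamma_*,\gamma)_{\mathbb H}.$$
Since $\|\gamma_*\|_{\mathbb H}\lesssim1$, the last two terms are $O(\sqrt\mu)\mathcal B(\gamma)^{1/2}$ on $\mathcal A_n$. Together with (6), this gives the first claim.

Let $R^n$ represent $\Psi$ for $\mathcal B_n$. Then $\mathcal B(R^n-R)^{1/2}\lesssim n^{-\kappa}\|\Psi\|$ and
$$\Psi(\hat\gamma-\gamma_*)=\mathbb P_n\eta_R+\mathbb P_n\eta_{R^n-R}+O(\sqrt\mu\,\|\Psi\|).$$
Given the covariates, the middle term is an average of independent centered variables bounded by $Cn^{1/2-\kappa}\|\Psi\|$. Its variance is $O(n^{-1-\kappa}\|\Psi\|^2)$. The moment bound follows, and Bernstein's inequality gives the tail bound. □

Let $\Psi_\zeta(\gamma)=(k_h*a)(\zeta)$, with representer $R_\zeta$.

**Lemma 5** *Uniformly for $\zeta,\zeta'$ in an interior compact set,*
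$$\mathrm E\eta_{R_\zeta}\eta_{R_{\zeta'}}=\sigma(\zeta)\sigma(\zeta')\log\frac1{h+|\zeta-\zeta'|}+O(1).$$
*Also $\|\Psi_\zeta\|^2\lesssim\log n$, and $\|\Psi_\zeta-\Psi_{\zeta'}\|\lesssim|\zeta-\zeta'|/h$ when $|\zeta-\zeta'|\le h$.*

*Proof* The last bound follows from (5) and $\|k_h\|_2\lesssim1/h$.

The fundamental solution for the constant matrix $\tilde A(\zeta)$ is
$$y\mapsto-\tilde\sigma^2(\zeta)\log|\tilde A(\zeta)^{-1/2}(y-\zeta)| .$$
Multiply it by a smooth cutoff of small fixed radius that equals one near $\zeta$, and convolve with $k_h$. Call the result $G_\zeta$, and identify it with $(G_\zeta,0,0)$. It is supported in the interior of some $D_r(\tilde\theta)$, with $r<1$ fixed, and
$$-\operatorname{div}\{\tilde A(\zeta)\nabla G_\zeta\}=k_h(\cdot-\zeta)+O(1),\qquad|\nabla^jG_\zeta(y)|\lesssim(h+|y-\zeta|)^{-j},\quad j=1,2,3. \tag{8}$$
Thus $\|G_\zeta\|_{W^{1,3/2}}\lesssim1$ and $\mu\|G_\zeta\|_{\mathbb H}^2\lesssim\mu h^{-4}\lesssim1$.

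Integrating the equation in (8) over $u$ shows that $\partial_\tau^2\int G_\zeta\,du$ is bounded in $L^1(d\tau)$. Consequently
$$\sup_\tau\Big|\int\nabla G_\zeta\,du\Big|\lesssim1. \tag{9}$$

Again write $b$ for $b^\perp$. Expanding the scores and integrating over slices gives
$$\tilde{\mathcal E}(G_\zeta,\gamma)=\int\nabla G_\zeta^T\tilde A\nabla a+\int\nabla G_\zeta^TQ\binom{\dot b}{\dot c}+O\Big(\int|\nabla G_\zeta|\,e+|G_\zeta|(e+e')\Big).$$
Here $Q$ is a Lipschitz matrix, $e=|a|+|b|+|c|$ and $e'=|\nabla a|+|\dot b|+|\dot c|$.

Replace $\tilde A$ and $Q$ by their values at $\zeta$. Since $|y-\zeta||\nabla G_\zeta(y)|\lesssim1$, this costs $O(\int e')$ over the support of $G_\zeta$. Now use (8), (9), Hölder's inequality and the embedding $W^{1,3/2}\subset L^3$. We obtain
$$|\mathcal B(G_\zeta,\gamma)-\Psi_\zeta(\gamma)|\lesssim\|a\|_{W^{1,3/2}(D_r)}+\|b\|_{H^1}+\|c\|_{H^1}+\sqrt\mu\,\|\gamma\|_{\mathbb H}. \tag{10}$$

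By (5), the right side is $\lesssim\mathcal B(\gamma)^{1/2}$, so $\mathcal B(R_\zeta-G_\zeta)\lesssim1$. For $\gamma=G_{\zeta'}$ the right side is $O(1)$. Expanding $\mathcal B(R_\zeta-G_\zeta,R_{\zeta'}-G_{\zeta'})$ therefore gives
$$\mathcal B(R_\zeta,R_{\zeta'})=\Psi_{\zeta'}(G_\zeta)+O(1)=\tilde\sigma^2(\zeta)\log\frac1{h+|\zeta-\zeta'|}+O(1).$$
Also $\mu\|R_\zeta\|^2_{\mathbb H}\lesssim1$, so $\tilde{\mathcal E}$ may replace $\mathcal B$ here. Conclude by (4), (7) and the Lipschitz continuity of $\sigma$. □

**Lemma 6** *Replace the conditional quantile function $q$ by $q+\Delta$, where $\Delta(\cdot,w)$ is supported inside $I'$ and is uniformly small in $C^2$. The likelihood ratio is*
$$1-\partial_\tau(f\Delta)(V,W)+O(\|\Delta\|_{C^1}^2+\|\Delta\|_\infty\|\Delta\|_{C^2}).$$

*Proof* For $V\notin I'$ the ratio is one. Otherwise it is $\dot q(V)/(\dot q+\dot\Delta)(V')$, where $(q+\Delta)(V')=q(V)$. We have $V'-V=-(f\Delta)(V)+O(\|\Delta\|_\infty\|\Delta\|_{C^1})$. Expand the denominator and use $\dot f=-f^2\ddot q$. □

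### Proof of Theorem 1

*Part (i).* By (5), $\Psi$ is bounded for $\mathcal E$, so $\varphi_\Psi$ exists and is unique. Take any sequence of initial triples satisfying Lemma 1. Let $R_n$ represent $\Psi$ for $\mathcal B$, with $b^\perp$ formed from $\tilde\theta$. We first show that $\tilde S_{R_n}\to\varphi_\Psi$ in $L^2$.

By (5), $\mathcal B(R_n)=\Psi(R_n)$ is bounded. Along a subsequence, $\tilde S_{R_n}$ has a weak limit $\varphi$. Along a further subsequence, $(a_n,b_n^\perp,c_n)$ converges to some $\gamma_\infty=(a,b,c)$, weakly in $H^1$ and strongly in $L^2$, on every $D_r(\theta)$, $r<1$, and on $I$. It follows that $\tilde T_{R_n}\to T_{\gamma_\infty}$ in $L^2$ on $\{x\in r\Omega\}$. Hence $\varphi=S_{\gamma_\infty}$.

For fixed $\gamma\in\mathbb H$ we have $\tilde S_\gamma\to S_\gamma$ in $L^2$ and $\mu(R_n,\gamma)_{\mathbb H}=O(\sqrt\mu)$. Therefore $\mathrm E\langle\varphi,S_\gamma\rangle=\Psi(\gamma)$.

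Next, $\gamma_\infty$ is a limit of smooth perturbations, both for $\mathcal E$ and locally in $H^1$. This is clear for $b,c\in H^1(I)$. The remaining component $a(\tau,x^T\theta_\tau)$ belongs to $L^2(\Omega;H^1(I))$. Replacing $a(\tau,u)$ by $a(\tau,ru)$ dilates this function in $x$, so it converges in that space as $r\uparrow1$. The dilated link lies in $H^1$ of the Lipschitz domain $D$, where smooth functions are dense.

Thus $\varphi=\varphi_\Psi$ and $\Psi(\gamma_\infty)=\|\varphi_\Psi\|_2^2$. Finally,
$$\|\tilde S_{R_n}\|_2^2\le\Psi(R_n)\to\|\varphi_\Psi\|_2^2,$$
so the convergence is strong.

The conditional density of $\tilde V$ is bounded for $X\in r_n\Omega$. After clipping to $I$, $\tilde V$ and $V$ differ by $o(1)$, and $\varphi_\Psi$ is constant in $\tau$ on each outer interval. Approximating $\varphi_\Psi$ by bounded functions continuous in $\tau$ on $I$ gives $\eta_{R_n}\to\varphi_\Psi(V,W)$ in $L^2$. Lemma 4 then yields
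$$\sqrt n\,\Psi(\hat\gamma-\gamma_*)=n^{-1/2}\sum_i\varphi_\Psi(V_i,W_i)+o_P(1).$$

It remains to account for Step 3. We have
$$\hat g(\zeta)-g(\zeta)=-\Psi_\zeta(\hat\gamma-\gamma_*)+(k_h*g-g)(\zeta). \tag{11}$$
The last term is $O(h^s)=O(n^{-1/2})$. Its integral against $\psi$ equals $\int(k_h*\psi-\psi)g=o(n^{-1/2})$. Replacing $\psi$ by $k_h*\psi$ changes $\Psi$ by $o(1)$ in norm. The normalization of $\hat\theta$ contributes $O_P(|\tilde\theta_\tau-\theta_\tau|^2+1/n)$, which is $o_P(n^{-1/2})$ by (15) below. This proves the expansion.

For efficiency, take a smooth $\gamma$ and the path
$$\big(g+ta,\ (\theta+tb)/|\theta+tb|,\ \beta+tc\big).$$
Extend the resulting change of $q$ from $I$ to a function supported inside $I'$, by a fixed linear operator bounded on $C^j$, $j\le3$. At an interior law the path stays in $\mathcal P$ for small $t$. By Lemma 6 its score is $-\partial_\tau(f\Delta_\gamma)$, with $\Delta_\gamma$ extended.

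The model also permits smooth density tilts supported on $\{V<\tau_1\}$ or on $\{V>\tau_2\}$ with conditional mean zero. These leave the parameters unchanged. The score above differs from $-S_\gamma$ by an element of their closed span, and $\varphi_\Psi$ is orthogonal to that span. So $-\varphi_\Psi$ is a gradient lying in the closed tangent space. It is therefore the efficient influence function (van der Vaart 1998, Sect. 25.3).

*Part (ii).* By (5) and integration by parts, the functional $\gamma\mapsto\int\chi e^{il\cdot\zeta}(k_h*a)$ has norm $O\{(1+|l|)^{-1}\}$ for $l\in\mathbb Z^2$. Since $\sum_l(1+|l|)^{-2-2t}<\infty$, the moment bound in Lemma 4 gives tightness in $H^{-t}$ for the first term of (11), multiplied by $\sqrt n\,\chi$.

The second term, so multiplied, is bounded in $L^2$ and tends weakly to zero. It therefore tends to zero in $H^{-t}$. Part (i) identifies the limit.

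*Part (iii).* Repeat the proof of Lemma 5 with the true triple, bandwidth $t$ and $\mu=0$, taking representers in the completion for $\mathcal E$. □

### Proof of Theorems 2 and 3

Take a grid of mesh $n^{-3}$ in $K$. By (11), Lemmas 4 and 5 and a union bound,
$$\sqrt n\{\hat g(\zeta)-g(\zeta)\}=-\sqrt n\,\mathbb P_n\eta_{R_\zeta}+O(1) \tag{12}$$
on the grid, with probability tending to one. The same holds at any single point of $K$.

The variables $\eta_{R_\zeta}/\sqrt{\log n}$ are bounded by $n^{1/2-\kappa}$, and their variances are $\sigma^2(\zeta)/(2s)+O(1/\log n)$. Lemma 2(b) at a single point gives Theorem 2.

On the grid, Lemma 2(b) allows us to replace the sums in (12) by a Gaussian vector with the same covariance. The factor $\{n/(n-n_0)\}^{1/2}=1+O(\log^{-2}n)$ is negligible.

Passing between the grid and $K$ changes the maxima by $o_P(1)$. For the estimator, this follows from the increment bound in Lemma 5 and $\mathcal B(\hat\gamma-\gamma_*)\lesssim n$. For the Gaussian field, it follows from the same increment bound and Dudley's inequality.

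By Lemma 5, the Gaussian field divided by $\sigma$ satisfies the conditions of Lemma 2(c) with $t\asymp h$, after rescaling $K$. Applying that result to the field and to its negative proves Theorem 3.

Finally, Bernstein's inequality on a fine grid gives $\sup_K|\hat A-\tilde A|=O_P(n^{-1/3}\sqrt{\log n})$. By (4), $\hat\sigma/\sigma=1+O_P(\log^{-2}n)$ on $K$. So $\hat\sigma$ may replace $\sigma$ in both theorems. □

### Proof of Theorem 4

The prior must stay in a Hölder ball while losing only $O(1)$ in the maximum. We use uniform priors on wavelet coefficients and bound the effect of their truncation at the maximizing point. The quantities $A$, $\sigma$ and $\mathcal E$ refer to $P_0$.

*Step 1: the perturbations.* For compactly supported $a$, the cross term in $\mathcal E(a,0,0)$ has the form $\int Q^T\nabla(a^2)$ with $Q$ Lipschitz. Integration by parts gives
$$\mathcal E(a,0,0)=\int\nabla a^TA\nabla a+O(\|a\|_2^2).$$

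A smooth planar metric has smooth local isothermal coordinates (Chern 1955). Apply this to $A^{-1}$ near $\zeta_0$. We obtain a chart $y=\Phi(\zeta)$ into $(-1,1)^2$ in which
$$\int\nabla a^TA\nabla a\,d\zeta=\int\frac{|\nabla_ya|^2}{2\pi\sigma^2}\,dy .$$
Regard $(-1,1)^2$ as part of the torus $(\mathbb R/2\pi\mathbb Z)^2$. Take a smooth cutoff $0\le\chi\le1$ in the chart, equal to one near $\zeta_0$. A further integration by parts gives $C_0>0$ such that, for every smooth periodic $G$,
$$\mathcal E(\chi\sigma\,G\circ\Phi,0,0)\le\frac1{2\pi}\big(\|\nabla G\|_2^2+C_0\|G\|_2^2\big). \tag{13}$$

Let $\psi_\lambda$ be the orthonormal periodized Meyer wavelets (Meyer 1992) of levels $j=j(\lambda)\le J$, including the constant. Choose $2^J\asymp\delta'/h$, with $\delta'$ small and fixed. Put
$$\phi_\lambda=\sqrt{2\pi}\,(C_0-\partial_1^2-\partial_2^2)^{-1/2}\psi_\lambda .$$
The Fourier transforms of the wavelets are smooth and supported at frequencies of order $2^j$. Hence, with $y_\lambda$ the center of $\psi_\lambda$,
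$$|\nabla^l\phi_\lambda(y)|\le C_l2^{jl}\{1+2^j\operatorname{dist}(y,y_\lambda)\}^{-3}.$$

The span of the $\psi_\lambda$ contains all frequencies below one multiple of $2^J$ and none above another. The frequencies in between contribute $O(1)$ to the following sum. Comparison with the Fourier series of the Green function therefore gives
$$\sum_\lambda\phi_\lambda(y)\phi_\lambda(y')=\log\frac1{2^{-J}+\operatorname{dist}(y,y')}+O(1). \tag{14}$$

Let the $\xi_\lambda$ be independent and uniform on $[-H_j,H_j]$, where $H_j=(J-j+1)^2$. Set
$$a_\xi=n^{-1/2}\chi\sigma\sum_\lambda\xi_\lambda\,\phi_\lambda\circ\Phi .$$
Then $\|a_\xi\|_{C^s}\lesssim n^{-1/2}\sum_jH_j2^{js}\lesssim\delta'^s$. So the corresponding law $P_\xi$ lies in $\mathcal N$ when $\delta'$ is small. Its function $\sigma$ differs from that of $P_0$ by a factor $1+O(n^{-\kappa})$, which does not affect either claim.

*Step 2: the likelihood.* Put $\omega=n^{-1/2}2^JJ^3$. Since $s>3$,
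$$n\omega^3\to0,\qquad (n4^J\log n)^{1/2}\omega^2\to0 .$$
Let $s_\xi=-S_{(a_\xi,0,0)}(V,W)$, which is linear in $\xi$ and is $O(\omega)$. Define a vector $U$ and a matrix $\mathcal J$ by
$$\sum_{i=1}^ns_\xi(V_i,W_i)=\xi^TU,\qquad n\mathrm E_0s_\xi^2=\xi^T\mathcal J\xi .$$
By (13), $\mathcal J\le\mathrm{Id}$.

By Lemma 6, $dP_\xi/dP_0=1+s_\xi+O(\omega^2)$. Let $\ell_\xi$ be its logarithm. Then $\ell_\xi-s_\xi=O(\omega^2)$. Since the ratio has mean one and the score has mean zero,
$$\mathrm E_0(\ell_\xi-s_\xi)=-\tfrac12\mathrm E_0s_\xi^2+O(\omega^3).$$
Under any other law in the prior's support, this mean changes by $O(\omega^3)$.

The map $\xi\mapsto\ell_\xi-s_\xi$ is Lipschitz for the maximum norm. The support has an $n^{-2}$-net of size $\exp\{O(4^J\log n)\}$. Hoeffding's inequality therefore gives, with probability tending to one,
$$\sum_i\ell_\xi(Y_i,W_i)=\xi^TU-\tfrac12\xi^T\mathcal J\xi+o(1)\quad\text{uniformly in }\xi .$$

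Give the statistician an additional observation $U'\sim N\{(\mathrm{Id}-\mathcal J)\xi,\mathrm{Id}-\mathcal J\}$, independent of the sample given $\xi$. Put $\Xi=U+U'$. Up to $o_P(1)$ in total variation, the posterior is now the product of the laws $N(\Xi_\lambda,1)$ conditioned on $[-H_j,H_j]$.

We have $\mathrm E_\xi U_\lambda=(\mathcal J\xi)_\lambda+O(\sqrt n\,\omega^2)$ and $\operatorname{Var}_\xi U_\lambda\le2$. Hence $\mathrm E_\xi(\Xi_\lambda-\xi_\lambda)^2\lesssim1$. Let $t_\lambda=(H_j-|\Xi_\lambda|)_+$. Chebyshev's inequality, averaged over the uniform variable $\xi_\lambda$, gives
$$P(t_\lambda\le x)\lesssim(1+x)/H_j,\qquad x\ge0 .$$

*Step 3: symmetrization.* On $(\Xi_\lambda-t_\lambda,\Xi_\lambda+t_\lambda)$, the conditioned normal density dominates the unconditioned one. We can thus sample the product posterior as follows. Draw standard normal variables $N_\lambda$, independent of each other and of all observations. If $|N_\lambda|<t_\lambda$, set $\xi_\lambda=\Xi_\lambda+N_\lambda$. Otherwise draw $\xi_\lambda$ from the remaining mass.

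Let $\Lambda=\{\lambda:|N_\lambda|<t_\lambda\}$. Given the observations, $\Lambda$ and the coordinates outside $\Lambda$, the vector $(N_\lambda)_{\lambda\in\Lambda}$ is symmetric and log-concave. For such a law, translating a symmetric convex set cannot increase its probability (Anderson 1955).

Let $K'\subset K$ be a finite set on which $\chi=1$. For any estimator, it follows that the Bayes probability of $\{\sqrt n\max_{K'}|\check g-g|/\sigma\le x\}$ is at most
$$P\Big\{\max_{K'}|G_\Lambda|\le x\Big\}+o(1),\qquad G_\Lambda=\sum_{\lambda\in\Lambda}N_\lambda\,\phi_\lambda\circ\Phi .$$

*Step 4: the omitted coefficients.* Let $G$ be the same sum over all $\lambda$. For (i), take $K'$ to be a grid of mesh $\asymp2^{-J}$ in a fixed $m$-dimensional sub-box of $K$ near $\zeta_0$. By (14) and Lemma 2(c), $\max_{K'}G-M_n$ has uniformly exponential tails. Let $\zeta^*$ be the maximizer.

Fix a level, a wavelet type and an offset $l\in\mathbb Z^2$. Let $\lambda(\zeta)$ be the wavelet at that offset from the dyadic cell containing $\Phi(\zeta)$. Since the $\phi_\lambda$ are bounded, the two fields $G(\zeta)\pm N_{\lambda(\zeta)}$ also satisfy (14). The constant is independent of the level, type and offset. Moreover,
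$$|N_{\lambda(\zeta^*)}|\le\max_\pm\max_{\zeta\in K'}\{G(\zeta)\pm N_{\lambda(\zeta)}\}-\max_{K'}G .$$
Lemma 2(c) therefore gives $\mathrm EN_{\lambda(\zeta^*)}^2\lesssim1$, uniformly.

The $t_\lambda$ are independent of the $N_\lambda$. Averaging over the $t_\lambda$ first, we obtain
$$\mathrm E|G(\zeta^*)-G_\Lambda(\zeta^*)|\lesssim\mathrm E\sum_\lambda|\phi_\lambda(\Phi(\zeta^*))|\frac{1+N_\lambda^2}{H_j}\lesssim\sum_{j\le J}\frac1{H_j}\sum_{l\in\mathbb Z^2}(1+|l|)^{-3}\lesssim1 .$$
Thus $\max_{K'}G_\Lambda\ge M_n-O_P(1)$, and Step 3 proves (i).

For (ii), take $K'=\{\zeta_0\}$. The same calculation gives $G_\Lambda(\zeta_0)=G(\zeta_0)+O_P(1)$. By (14), $G(\zeta_0)$ is normal with variance $\log n/(2s)+O(1)$. Step 3 completes the proof. □

## Appendix B

### Proof of Lemma 1

*The $L^2$ rate.* At a fixed level, the candidate functions $\bar q(w)=\bar g(x^T\bar\theta)+z^T\bar\beta$ form a bounded class with supremum-norm entropy $O(t^{-1/s})$ at scale $t$. Let $\ell=\rho_\tau(Y-\bar q)-\rho_\tau(Y-q)$. By A.4 and boundedness,
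$$\mathrm E\ell^2\le\mathrm E(\bar q-q)^2\lesssim\mathrm E\ell .$$

For a bounded class with this property, Bartlett et al. (2005, Theorem 3.3) bound the expected supremum of $\mathrm E\ell-2n_0^{-1}\sum_{i\le n_0}\ell_i$ by $C(r^*+1/n_0)$. Here $r^*$ is the fixed point of the local Rademacher complexity. The entropy integral gives $r^*\lesssim n_0^{-2s/(2s+1)}$.

Integrate over $\tau$, and use that the integrated empirical excess loss of $\tilde q$ is nonpositive. This gives
$$\mathrm E\int_I\mathrm E_W(\tilde q-q)^2d\tau\lesssim n_0^{-2s/(2s+1)} .$$
Since $s/(2s+1)>3/7$, the $L^2$ error is at most $n^{-3/7-2\kappa}$ with probability tending to one.

*The components.* Write $\gamma_*=(a,b,c)$. Taking variances given $X$ bounds $\|c\|_2$ by a multiple of this error. The same bound then holds for
$$e(\tau,x)=\tilde g(\tau,x^T\tilde\theta_\tau)-g(\tau,x^T\theta_\tau).$$

The first coordinates of both directions are at least $1/L$. So there is a unit vector $\nu\perp\tilde\theta_\tau$ with $\nu^T\theta_\tau\gtrsim|b_\tau|$. The derivative of $e$ in direction $\nu$ is $-g'\nu^T\theta_\tau$. Integrate it against a bump supported where $|g'|\ge1/(2L)$, and integrate by parts. This gives $|b_\tau|\lesssim\|e(\tau,\cdot)\|_{L^2(\Omega)}$.

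The bound therefore also holds for $b$ and for $a(\tau,x^T\tilde\theta_\tau)$. Slices of $\Omega$ over $D_{r_n}(\tilde\theta)$ have volume at least a negative power of $\log n$. Hence $a$ on $D_{r_n}(\tilde\theta)$, and $b,c$ on $I$, have $L^2$ norms at most $\varepsilon=n^{-3/7-\kappa}$.

Let $e_j(\tau,u)$ be the sum of the absolute values of all derivatives of $a,b,c$ of order at most $j$. The $C^3$ norms are bounded, and the planar domains $D_{r_n}(\tilde\theta)$ satisfy a uniform cone condition. Standard interpolation gives
$$\|e_0\|_2\lesssim\varepsilon,\qquad\|e_1\|_2\lesssim\varepsilon^{2/3},\qquad\|e_j\|_\infty\lesssim\varepsilon^{(3-j)/4},\quad j=0,1,2. \tag{15}$$
This proves (i).

*The linearization.* For $x\in r_n\Omega$, let $\Delta=\tilde q-q$, and evaluate $e_j$ at $(\tau,x^T\tilde\theta_\tau)$. Then $|\partial_\tau^j\Delta|\lesssim e_j$ for $j\le2$. Write
$$T_*=\bar f\Delta,\qquad\bar f=\int_0^1F'(q+t\Delta|w)\,dt .$$
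By A.4, $\bar f-\tilde f=O(e_1)$ and $\partial_\tau(\bar f-\tilde f)=O(e_2)$. In particular $\sup|S_*|\lesssim\|e_1\|_\infty$.

Put $\tilde u=x^T\tilde\theta_\tau$, and note that $\tilde\theta^Tb=|b|^2/2$. Then
$$\Delta-\tilde\Delta_{\gamma_*}=x^Tb\Big\{\int_0^1g'(\tau,\tilde u-tx^Tb)\,dt-\tilde g'(\tau,\tilde u)\Big\}+\tfrac12\tilde u\,\tilde g'(\tau,\tilde u)|b|^2 .$$
The expression in braces is $O(e_1)$, and its derivative in $\tau$ is $O(e_2)$. Therefore $T_*-\tilde T_{\gamma_*}$ and its derivative are $O(e_1^2+e_0e_2)$ on $I$. By (15), their $L^2$ norms are
$$O(\varepsilon^{7/6}+\varepsilon^{5/4})=O(n^{-1/2-\kappa}).$$
The linear extension to $[0,1]$ is bounded in $H^1$, which proves (ii). □

## References

Acosta, J. (2014). Tightness of the recentered maximum of log-correlated Gaussian fields. *Electronic Journal of Probability*, *19*(90).

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, *6*, 170–176.

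Bartlett, P. L., Bousquet, O., Mendelson, S. (2005). Local Rademacher complexities. *The Annals of Statistics*, *33*, 1497–1537.

Belloni, A., Chernozhukov, V., Chetverikov, D., Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics*, *213*, 4–29.

Bickel, P. J., Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *The Annals of Statistics*, *1*, 1071–1095.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Communications on Pure and Applied Mathematics*, *31*, 531–581.

Chao, S.-K., Volgushev, S., Cheng, G. (2017). Quantile processes for semi and nonparametric regression. *Electronic Journal of Statistics*, *11*, 3272–3331.

Chern, S.-S. (1955). An elementary proof of the existence of isothermal parameters on a surface. *Proceedings of the American Mathematical Society*, *6*, 771–782.

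Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, *45*, 2309–2352.

Dalalyan, A., Reiss, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields*, *137*, 25–47.

Jiang, R., Yu, K. (2023). No-crossing single-index quantile regression curve estimation. *Journal of Business and Economic Statistics*, *41*, 309–320.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, *28*, 730–768.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, *38*, 737–743.

Luo, R., Baek, S., Ma, Y. (to appear). Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*. doi:10.5705/ss.202025.0456.

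Lv, Y., Zhang, R., Zhao, W., Liu, J. (2014). Quantile regression and variable selection of partial linear single-index model. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-014-0457-x.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, *44*, 1234–1268.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge: Cambridge University Press.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, *15*, 203–212.

Sheffield, S. (2007). Gaussian free fields for mathematicians. *Probability Theory and Related Fields*, *139*, 521–541.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, *8*, 1348–1360.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

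Wang, Z., Chen, K., Lin, Y., Ying, Z. (to appear). Semiparametric efficient estimation of quantile regression. *Statistica Sinica*. doi:10.5705/ss.202024.0378.

Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, *101*, 1607–1621.
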